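# A short proof of the theorems of Boucheron, Lugosi, and Massart and of Hush and Scovel

Claude

*Autonomous unpublished manuscript*

Boucheron, Lugosi, and Massart [2] showed that a self-bounding function of independent random variables obeys the Chernoff bounds of a Poisson variable with the same mean. Hush and Scovel [10] allowed the increments of the function to take either sign, which brings in the Rademacher statistic and the error deviance. Both proofs use Ledoux's entropy method [11], through a logarithmic Sobolev inequality of Massart [12]. So do the textbook treatment [4] and the refinements [3, 6]. Paulin [14] avoids entropy by means of Chatterjee's exchangeable pairs [5] and admits weak dependence, but he treats a subclass of the self-bounding functions and obtains Bernstein rather than Poisson bounds.

Another alternative to entropy is to interpolate between a random vector and an independent copy, as in Bobkov, Götze, and Houdré [1] and Houdré and Privault [9] (see Decreusefond and Halconruy [7] for general product spaces). The associated noise operator was applied to self-bounding functions on the discrete cube by Feldman, Kothari, and Vondrák [8], for the purposes of approximation and learning. In this paper we use that interpolation to prove the theorems of [2] and [10] with their original constants. The interpolation is not ours, nor is the idea of applying it to $E[Ze^{\lambda Z}]$. What we believe to be new is Lemma 1, which rests on the product rule and one linear inequality, and which gives both tails at once.

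Throughout, $X=(X_1,\dots,X_n)$ has independent coordinates, $X^{-i}$ is $X$ with the $i$-th coordinate deleted, and all functions are real valued and measurable. We call a function $Z$ of $X$ *self-bounding* if there are functions $Z_i$ of $X^{-i}$ with

$$0\le Z-Z_i\le 1\quad\text{for every } i,\qquad \sum_i (Z-Z_i)\le Z. \tag{1}$$

Such a $Z$ is nonnegative. Changing one coordinate moves it by at most 1, so $Z$ and the $Z_i$ are bounded. We write $h(x)=(1+x)\log(1+x)-x$, with $h(-1)=1$. The earlier of the two theorems reads as follows.

**Theorem 1 (Boucheron, Lugosi, Massart)** *If $Z$ is self-bounding with mean $v>0$, then*

$$P(Z\ge v+\epsilon)\le e^{-v\,h(\epsilon/v)}\quad\text{for }\epsilon>0,$$

$$P(Z\le v-\epsilon)\le e^{-v\,h(-\epsilon/v)}\quad\text{for }0<\epsilon\le v.$$

We do not assume this result. It is the case $\alpha=0$ of Theorem 2, which we prove from scratch.

Let $E_i$ denote integration over $X_i$ with the other coordinates held fixed. On bounded functions these operators preserve inequalities and satisfy $E_i^2=E_i$. By Fubini's theorem they commute and $E_1\cdots E_n=E$. Roughly, the lemma says that a weight which biases each single coordinate by at most a given factor biases the mean of $Z$ by at most that same factor, whatever $n$ is.

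**Lemma 1** *Let $Z$ be self-bounding and $t>-1$. If $g$ is a bounded function of $X$ with $tg\ge0$ and $g\le(1+t)E_ig$ for every $i$, then*

$$E[Zg]\le(1+t)\,E[Z]\,E[g].$$

*Proof.* For $0\le s\le1$ put

$$T_i=sI+(1-s)E_i,\qquad T=T_1\cdots T_n,\qquad u(s)=E[Z\cdot Tg],$$

where $I$ is the identity. The $T_i$ commute and preserve inequalities, and $u$ is a polynomial with $u(0)=E[Z]E[g]$ and $u(1)=E[Zg]$. By the product rule,

$$\frac{d}{ds}Tg=\sum_iD_i,\qquad\text{where } D_i=\Big(\prod_{j\ne i}T_j\Big)(g-E_ig).$$

Since $E_iD_i=0$ and $Z_i$ does not depend on $X_i$, we have $E[Z_iD_i]=0$. Hence

$$u'(s)=\sum_iE[(Z-Z_i)D_i]. \tag{2}$$

By assumption $g-E_ig\le tE_ig$. Adding $st(g-E_ig)$ to both sides gives $(1+st)(g-E_ig)\le t\,T_ig$, and applying $\prod_{j\ne i}T_j$ then gives

$$(1+st)D_i\le t\,Tg. \tag{3}$$

The right side of (3) is nonnegative and is the same for every $i$. Therefore (1), (2), and (3) yield

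$$(1+st)\,u'(s)\le E\Big[\sum_i(Z-Z_i)\cdot t\,Tg\Big]\le t\,u(s). \tag{4}$$

Thus $u(s)/(1+st)$ is nonincreasing on $[0,1]$, and $u(1)\le(1+t)u(0)$. ∎

The next statement is Theorem 3 of [10], and its case $\alpha=1$ is Theorem 2 of [10]. The assumption $R\ge0$ made there is not needed.

**Theorem 2 (Hush, Scovel)** *Fix $\alpha\ge0$. Let $R$ be a function of $X$, and let $R_i$ be functions of $X^{-i}$ with*

$$-\alpha\le R-R_i\le1\quad\text{for every } i,\qquad \sum_i(R-R_i)\le R.$$

*Put $m=E[R]+n\alpha$. Then either $m=0$ and $R$ is almost surely constant, or $m>0$ and*

$$P(R\ge E[R]+\epsilon)\le \exp\Big(-\frac{m}{1+\alpha}\,h\Big(\frac{\epsilon}{m}\Big)\Big)\quad\text{for }\epsilon>0,$$

$$P(R\le E[R]-\epsilon)\le \exp\Big(-\frac{m}{1+\alpha}\,h\Big(-\frac{\epsilon}{m}\Big)\Big)\quad\text{for }0<\epsilon\le m.$$

*Proof.* Set

$$Z=\frac{R+n\alpha}{1+\alpha},\qquad Z_i=\frac{R_i+(n-1)\alpha}{1+\alpha}.$$

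The differences $Z-Z_i=(R-R_i+\alpha)/(1+\alpha)$ lie in $[0,1]$ and sum to at most $Z$. So $Z$ is self-bounding, with mean $v=m/(1+\alpha)\ge0$. If $v=0$ then $Z=0$ almost surely, so we assume $v>0$.

For any real $\lambda$, take $t=e^\lambda-1$ and $g=\lambda e^{\lambda Z}$, so that $tg\ge0$. The function $z\mapsto\lambda e^{\lambda z}$ is nondecreasing for either sign of $\lambda$, and $Z-1\le Z_i\le Z$. Hence

$$e^{-\lambda}g\le\lambda e^{\lambda Z_i}=E_i\big[\lambda e^{\lambda Z_i}\big]\le E_ig.$$

Lemma 1 therefore applies and gives

$$\lambda E[Ze^{\lambda Z}]\le\lambda\, ve^\lambda E[e^{\lambda Z}].$$

In terms of $H(\lambda)=\log E[e^{\lambda Z}]-v(e^\lambda-1)$, this says that $\lambda H'(\lambda)\le0$. So $H$ is largest at $\lambda=0$, where it vanishes, and

$$E[e^{\lambda Z}]\le e^{v(e^\lambda-1)}\quad\text{for every real }\lambda. \tag{5}$$

The rest is the usual Chernoff argument. For $x>-1$ and $\lambda=\log(1+x)$, Markov's inequality and (5) give

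$$P\big(\lambda Z\ge\lambda v(1+x)\big)\le e^{vx-\lambda v(1+x)}=e^{-v\,h(x)}.$$

For $x=\epsilon/m$ the event on the left is $R\ge E[R]+\epsilon$. For $x=-\epsilon/m$ with $0<\epsilon<m$ it is $R\le E[R]-\epsilon$. The endpoint $\epsilon=m$ follows by letting $\epsilon$ increase to $m$. ∎

Let us compare this with the entropy proof. For $\alpha=1$, our change of variables is that of [10] with $(n-1)/2$ added to each function. This constant alone reduces the theorem of Hush and Scovel to Theorem 1, so the real task is to prove (5). The proof of (5) in [2, 4] has four steps:

1. The tensorization inequality for entropy.
2. A variational bound on each one-coordinate entropy, which leads to Massart's inequality.
3. A convexity estimate for $e^x-1-x$.
4. The solution of $(1-e^{-\lambda})F'\le F$ for $F=\log E[e^{\lambda Z}]$, on each side of the singular point $\lambda=0$.

Here the product rule takes the place of the first step, and the linear inequality (3) takes the place of the second and third. Instead of the fourth, we read off the signs of two derivatives, and neither has a singularity. No entropy or convexity inequality is used.

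The same proof handles the more general functions of McDiarmid and Reed [13]. For these, the entropy argument of [3] needs an additional comparison theorem for differential inequalities.

**Theorem 3** *Fix $a>0$ and a real $b$. Let $Z$ be a function of $X$, and let $Z_i$ be functions of $X^{-i}$ with $0\le Z-Z_i\le1$ for every $i$ and $\sum_i(Z-Z_i)\le aZ+b$. If $w=aE[Z]+b>0$, then*

$$P(Z\ge E[Z]+\epsilon)\le \exp\Big(-\frac{w}{a^2}\,h\Big(\frac{a\epsilon}{w}\Big)\Big)\quad\text{for }\epsilon>0,$$

$$P(Z\le E[Z]-\epsilon)\le \exp\Big(-\frac{w}{a^2}\,h\Big(-\frac{a\epsilon}{w}\Big)\Big)\quad\text{for }0<\epsilon\le w/a.$$

*Proof.* After adding $b/a$ to $Z$ and to each $Z_i$, we may assume that $b=0$ and $v=E[Z]=w/a$. The last term of (4) becomes $a\,t\,u(s)$. So $u(s)/(1+st)^a$ is nonincreasing, and Lemma 1 holds with $(1+t)^a$ in place of $1+t$ in its conclusion. With $t$ and $g$ as before, the function

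$$H(\lambda)=\log E[e^{\lambda Z}]-\frac va\,(e^{a\lambda}-1)$$

satisfies $\lambda H'(\lambda)\le0$, and hence $H\le0$. This is (5) for the variable $Z/a$, whose mean is $w/a^2$. The Chernoff argument with $x=\pm a\epsilon/w$ gives both bounds. ∎

By the standard inequality $h(x)\ge x^2/(2+2x/3)$ for $x\ge0$, the upper tail in Theorem 3 is at most $\exp\big(-\epsilon^2/(2w+2c\epsilon)\big)$ with $c=a/3$. The bound of [3] has the same form with $c=\max\{(3a-1)/6,\,0\}$. Our coefficient is smaller when $a>1$, and theirs is smaller when $a<1$.

## Applications

The examples of [10] can be checked together, by the averaging argument used there. Let $\mathcal F$ be a nonempty countable set, and for $f\in\mathcal F$ let $\xi_j(f)$ be a function of $X_j$ with values in $[-\alpha,1]$. Put

$$R=\sup_{f\in\mathcal F}\sum_j\xi_j(f),\qquad R_i=\sup_{f\in\mathcal F}\sum_{j\ne i}\xi_j(f).$$

Then $-\alpha\le R-R_i\le1$. For each $f$ we also have

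$$(n-1)\sum_j\xi_j(f)=\sum_i\sum_{j\ne i}\xi_j(f)\le\sum_iR_i.$$

Taking the supremum gives $\sum_i(R-R_i)\le R$, so Theorem 2 applies to $R$.

For the unnormalized Rademacher statistic, let $X_j=(\sigma_j,Y_j)$ consist of a random sign and a sample point, and let $\mathcal F$ be a countable class of functions with values in $[-1,1]$. Taking $\xi_j(f)=\sigma_jf(Y_j)$ on $\mathcal F\cup(-\mathcal F)$ gives $R=\sup_f|\sum_j\sigma_jf(Y_j)|$, with $\alpha=1$.

For the signed error deviance, let the $X_j$ be identically distributed, let $\mathcal F$ be a countable class of functions with values in $[0,1]$, and write $e(f)=E[f(X_1)]$. We take $\xi_j(f)=e(f)-f(X_j)$ and $\alpha=1-\inf_fe(f)$. This $R$ can be negative, even when $\mathcal F$ has one element, so it is useful that Theorem 2 does not require $R\ge0$. Including the negatives $-\xi_j(f)$ in the family gives the unsigned deviance, with $\alpha=1$.

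## References

1. Bobkov, S. G., Götze, F., and Houdré, C., On Gaussian and Bernoulli covariance representations, *Bernoulli* 7(2001), 439–451.
2. Boucheron, S., Lugosi, G., and Massart, P., A sharp concentration inequality with applications, *Random Structures and Algorithms* 16(2000), 277–292.
3. Boucheron, S., Lugosi, G., and Massart, P., On concentration of self-bounding functions, *Electronic Journal of Probability* 14(2009), 1884–1899.
4. Boucheron, S., Lugosi, G., and Massart, P., *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.
5. Chatterjee, S., *Concentration inequalities with exchangeable pairs*, Ph.D. thesis, 2005, arXiv:math/0507526.
6. Crowley, G., and Esnaola, I., Symmetry of concentration and scaling for self-bounding functions, arXiv:2509.22375.
7. Decreusefond, L., and Halconruy, H., Malliavin and Dirichlet structures for independent random variables, arXiv:1707.07915.
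8. Feldman, V., Kothari, P., and Vondrák, J., Tight bounds on $\ell_1$ approximation and learning of self-bounding functions, arXiv:1404.4702.
9. Houdré, C., and Privault, N., Concentration and deviation inequalities in infinite dimensions via covariance representations, *Bernoulli* 8(2002), 697–720.
10. Hush, D., and Scovel, C., Extension of a theorem of Boucheron, Lugosi, and Massart, manuscript, Los Alamos National Laboratory, 2000.
11. Ledoux, M., On Talagrand's deviation inequalities for product measures, *ESAIM: Probability and Statistics* 1(1996), 63–87.
12. Massart, P., About the constants in Talagrand's concentration inequalities for empirical processes, *Annals of Probability* 28(2000), 863–884.
13. McDiarmid, C., and Reed, B., Concentration for self-bounding functions and an inequality of Talagrand, *Random Structures and Algorithms* 29(2006), 549–557.
14. Paulin, D., The convex distance inequality for dependent random variables, with applications to the stochastic travelling salesman and other problems, arXiv:1212.2014.
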